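\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Aq}{\mathcal{A}_q}
\newcommand{\Acc}{\mathcal{N}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Minimax Rate for the Autoregressive Step\\ of Feasible GLS-LASSO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feasible GLS-LASSO learns the autocorrelation of regression errors by fitting an autoregression to LASSO residuals. We ask how accurately any method can learn it. Suppose there are $n$ observations of $p$ serially independent sub-Gaussian covariates, of which $s\le p^{1/2-\gamma}$ are active, and that $\epsilon=s\log p/n$ is below a small constant. We prove that the minimax rate for the coefficients of AR($q$) errors, over the whole stationarity region, is
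\[
n^{-1/2}+\min\big\{\epsilon,\ (\epsilon/\sqrt n)^{1/(2q)}\big\}.
\]
The residual estimator can have a bias of order $\epsilon$, so it is suboptimal once $\epsilon\gg n^{-1/(4q-2)}$. A one-dimensional search over bias corrections attains the rate, and Butterworth polynomials give the least favorable spectra. We also find the optimal diameter of a confidence set at every fixed error process. It is $n^{-1/2}$ at all of these sparsities if the true order exceeds $q/2$. For Gaussian AR(1) errors with coefficient $\phi\ne0$, the efficiency bound jumps from $1-\phi^2$ to $(1-\phi^2)/\phi^2$ as $s\log p$ passes $\sqrt n$.
\end{abstract}

\noindent\textbf{Keywords:} High-Dimensional Regression, Autocorrelation, Feasible GLS, Minimax Rate, Measurement Error

\section{Introduction}

A regression fitted to time-series data has two unknowns, the mean of the response and the dynamics of the errors. When there are many more covariates than observations, the first is estimated imprecisely, and this limits what can be learned about the second. We study this limit in the model
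\begin{equation}\label{eq:model}
y_t=x_t^\top\beta+e_t,\qquad e_t=\phi_1e_{t-1}+\dots+\phi_qe_{t-q}+u_t,\qquad t=1,\dots,n,
\end{equation}
where $\beta\in\R^p$ has at most $s$ nonzero entries and $q$ is fixed.

The feasible GLS-LASSO of Nobari and Gibberd \cite{NG}, proposed independently by Chronopoulos et al.\ \cite{CCK}, first computes
\begin{equation}\label{eq:lasso}
\hat\beta\in\arg\min_{b\in\R^p}\Big[\frac1{2n}\|y-Xb\|_2^2+\lambda\|b\|_1\Big].
\end{equation}
It then estimates $\phi$ by least squares on the residuals, and repeats the LASSO on whitened data. Write $\epsilon=s\log p/n$. For a fixed error process, the bound of \cite[Proposition 3.3]{NG} on the middle step is of order $\sqrt{\log p/n}+\epsilon$. The second term is the reason for their sample size condition $n=\Omega(s^2\log p)$. The coefficients $\phi$ are of interest in their own right, since they determine how long a shock persists. It is therefore natural to ask whether the term $\epsilon$ is intrinsic.

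Known results for other low-dimensional parameters suggest that it is. In the sparse regime, $n^{-1/2}+\epsilon$ is the optimal order for the noise level and the explained variation \cite{VG}, and for confidence intervals on one entry of $\beta$ when the design covariance is unknown \cite{CG}. We show that $\phi$ behaves differently. Its minimax rate is $\Psi(\epsilon)$, where
\begin{equation}\label{eq:Psi}
\Psi(h):=n^{-1/2}+\min\big\{h,\ (h/\sqrt n)^{1/(2q)}\big\}.
\end{equation}
This formula has three regimes.
\begin{center}
\begin{tabular}{lccc}
\toprule
Range & $\epsilon\le n^{-1/2}$ & $n^{-1/2}\le\epsilon\le n^{-1/(4q-2)}$ & $n^{-1/(4q-2)}\le\epsilon\le c_0$\\
Minimax rate & $n^{-1/2}$ & $\epsilon$ & $\epsilon^{1/(2q)}n^{-1/(4q)}$\\
\bottomrule
\end{tabular}
\end{center}
For $q=1$ the middle regime disappears and the rate is $n^{-1/2}+\sqrt{s\log p}\,/n^{3/4}$. The constants do not deteriorate near unit roots, even repeated ones.

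The gain is possible because the covariates are serially independent, as in \cite{NG}. The first-stage error then enters the residuals as white noise of unknown variance, and an autoregression plus white noise is usually not an autoregression of the same order. The problem becomes one of finding how close to such an autoregression it can be. We answer this through a polynomial identity whose extremal solutions are the Butterworth polynomials of filter design \cite{But}.

Autoregressions observed in white noise are a classical subject. Walker \cite{Wal} studied estimation from higher-lag autocorrelations, and Pagano \cite{Pag} constructed efficient estimators for a fixed process of known order. Subtracting a trial noise variance from the normal equations, and selecting it by means of further lags, is standard in signal processing \cite{Kay,Dav,DGS}. Our estimator belongs to this family. Our contribution is its uniform analysis, including the points where identification fails, together with matching lower bounds. We know of no earlier minimax rate for $\phi$ either in (\ref{eq:model}) or in the classical model, for which we obtain $n^{-1/(4q)}$.

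The lower bounds hide a sparse signal by the mixture argument of \cite{ITV,VG}. There is also an analogy with finite mixtures, where pointwise and minimax rates differ \cite{HK}, and where $n^{-1/(4q)}$ is the rate for $q$ Gaussian components with an unknown common variance \cite{WY}. We use no result from that literature.

Section \ref{sec:resid} gives the setting and computes the bias of the residual estimator. Section \ref{sec:comp} introduces the compensated estimator and states the minimax and pointwise rates. Section \ref{sec:ar1} finds the efficiency bound for AR(1) errors, and Section \ref{sec:disc} discusses the scope of the results. All proofs are in the Appendix.

\subsection*{Notation}

Let $\Pol_d$ be the real polynomials of degree at most $d$, and $\Pol_d^0$ those that vanish at zero. We identify a polynomial with its coefficient vector, which defines $\|a\|_1$, $\|a\|_2$ and $a^\top b$. The lag operator is $B$. We put $\pi(z)=1-\sum_j\phi_jz^j$, so that $\pi(B)e_t=u_t$. The stationarity region $\Aq$ is the set of $\phi$ for which $\pi$ has no zero in $|z|\le1$. Spectral densities are scaled so that white noise of unit variance has density one. We write $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm and $\|\cdot\|_\infty$ for the largest absolute entry. Throughout, $p\ge2$ and $1\le s\le p$, and $\alpha\in(0,1/8]$ is a fixed error probability. Unless stated otherwise, the positive constants $c,C,c_0,n_0,\dots$ depend only on $q$, $\alpha$ and those of the fixed numbers $K,M,A,\gamma$ that appear in the statement.

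\section{Autoregression on First-Stage Residuals}\label{sec:resid}

\subsection{Error Bounds for the First Stage}

\begin{assumption}[Sub-Gaussian Model]\label{ass}
The $x_t$ are i.i.d.\ and centered, with positive definite covariance $\Sigma$. The $u_t$, $t\in\mathbb Z$, are i.i.d.\ and centered, with variance $\sigma^2>0$, and are independent of $X$. For a fixed $K\ge2$ and all $b\in\R^p$,
\[
\|x_t^\top b\|_{\psi_2}\le K\|\Sigma^{1/2}b\|_2,\qquad\|u_t\|_{\psi_2}\le K\sigma.
\]
The errors are the stationary solution of (\ref{eq:model}) for some $\phi\in\Aq$.
\end{assumption}

Let $\Theta(s)$ be the set of distributions that satisfy Assumption \ref{ass} with $\|\beta\|_0\le s$. It places no bound on the size of $\beta$, the conditioning of $\Sigma$, or the variance inflation $v^2=\mathrm{Var}[e_t]/\sigma^2$. By the \emph{Gaussian model} we mean the case $x_t\sim N(0,I_p)$, $u_t\sim N(0,\sigma^2)$.

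A \emph{pilot} is any estimator $\check\beta$ computed from the first $n_1\le n/2$ observations. We allow $n_1=0$ and $\check\beta=0$. Its later residuals are
\begin{equation}\label{eq:resid}
r_t=y_t-x_t^\top\check\beta=e_t+\xi_t,\qquad\xi_t=x_t^\top(\beta-\check\beta),\qquad t>n_1.
\end{equation}
Given the entire error process and the first $n_1$ observations, the $\xi_t$ are i.i.d.\ and centered, with variance
\[
\tau:=\|\Sigma^{1/2}(\check\beta-\beta)\|_2^2.
\]
One pilot is the LASSO. To remove its dependence on $v$, we also use the \emph{subset pilot}, the $b$-component of a minimizer of
\begin{equation}\label{eq:subset}
\sum_{t=q+1}^{n_1}\big[a(B)(y_t-x_t^\top b)\big]^2\quad\text{over}\quad a\in1+\Pol_q^0,\ \ \|a\|_1\le2^q,\ \ \|b\|_0\le s.
\end{equation}
We set it to zero if there is no minimizer.

\begin{lemma}[Pilot Error]\label{lem:pilot}
Let $n_1\ge Cs\log p$. Under any distribution in $\Theta(s)$, each of the following holds with probability at least $1-\alpha$.
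\begin{enumerate}
\item[(a)] The subset pilot has $\tau\le C\sigma^2s\log p/n_1$.
\item[(b)] If $\max_j\Sigma_{jj}\le1$ and $\Sigma\succeq\kappa^2I$, the LASSO with $\lambda=C_1v\sigma\sqrt{\log p/n_1}$ has $\tau\le Cv^2\sigma^2s\log p/n_1$. Here $C_1$ is a large constant, and $C$ also depends on $C_1$ and $\kappa$.
\end{enumerate}
\end{lemma}

Part (b) is standard, and is essentially the first-stage bound of \cite{NG}.

\subsection{The Bias of the Residual Estimator}

Let $\hat\phi^{\mathrm{LS}}$ be the estimator of \cite{NG}, that is, the least-squares autoregression of order $q$ on the full-sample residuals $y-X\hat\beta$. Let $\Gamma_q$ be the covariance matrix of $(e_1,\dots,e_q)$. We first check that the term $\epsilon$ in the known upper bound reflects a real bias.

\begin{proposition}[Residual Bias]\label{prop:bias}
In the Gaussian model, fix $\phi\in\Aq$ and $\sigma=1$. Let $\beta$ have $s$ nonzero entries, each at least one in absolute value. Let $\lambda=\lambda_0v\sqrt{\log p/n}$ with fixed $\lambda_0>\sqrt2$. If $p\to\infty$ and $\epsilon\to0$, then
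\[
\hat\phi^{\mathrm{LS}}-\phi=-\lambda_0^2v^2\epsilon\,\Gamma_q^{-1}\phi+o_P(\epsilon)+O_P(n^{-1/2}).
\]
\end{proposition}

Thus, for every $\phi\ne0$, this estimator fails to be root-$n$ consistent when $s\log p\gg\sqrt n$.

\section{Compensated Least Squares}\label{sec:comp}

\subsection{The Estimator}

Put $m=n-n_1-4q$, and form the lagged Gram matrix of the residuals (\ref{eq:resid}),
\[
G_{ij}=\frac1m\sum_{t=n-m+1}^nr_{t-i}r_{t-j},\qquad0\le i,j\le4q.
\]
Let $S=(G_{ij})_{i,j=1}^q$. For a trial value $\nu\ge0$ of $\tau$, define
\[
\hat\phi(\nu)=(S-\nu I)^{-1}(G_{i0})_{i=1}^q,\qquad
\hat\pi_\nu(z)=1-\sum_{j=1}^q\hat\phi_j(\nu)z^j,\qquad
\hat\sigma_\nu^2=\hat\pi_\nu^\top(G-\nu I)\hat\pi_\nu.
\]
The choice $\nu=0$ is ordinary least squares. Let $R_\nu$ be the $(3q+1)\times(4q+1)$ whitening matrix with rows $z^i\hat\pi_\nu$, $0\le i\le3q$. We \emph{accept} $\nu$ if $S-\nu I\succ0$, $\hat\sigma_\nu^2>0$, and $R_\nu$ does whiten the compensated Gram matrix:
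\begin{equation}\label{eq:accept}
\big\|R_\nu(G-\nu I)R_\nu^\top-\hat\sigma_\nu^2I\big\|_\infty\le A\hat\sigma_\nu^2n^{-1/2}.
\end{equation}
Here $A$ is a fixed threshold. Let $\Acc$ be the set of accepted points of the grid $\{k\hat\sigma_0^2/n:k=0,\dots,n\}$, taken to be empty if $S$ is singular. The estimator uses the smallest accepted correction,
\[
\tilde\phi=\hat\phi(\min\Acc),
\]
and is zero if $\Acc$ is empty. This step needs no knowledge of $s$, $\sigma$ or $\Sigma$.

To see what acceptance implies, let $\sigma=1$ and $h=\tau-\nu$. The inverse spectral densities $P=|\pi(e^{i\omega})|^2$ and $Q=|\hat\pi_\nu(e^{i\omega})|^2/\hat\sigma_\nu^2$ are polynomials of degree at most $q$ in $w=\cos\omega$. Condition (\ref{eq:accept}) is an empirical form of $1/Q=1/P+h$. We will show that it forces the coefficients of
\begin{equation}\label{eq:D}
D:=P-Q-hPQ
\end{equation}
to be $O(n^{-1/2})$. Our upper and lower bounds both come from writing (\ref{eq:D}) as
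\begin{equation}\label{eq:key}
(1+hP)(1-hQ)=1+hD.
\end{equation}
The right side has degree at most $2q$ and is close to one, so its zeros are large. The zeros of $1+hP$ are among them, and so $hP$ must be nearly constant. This controls the bias of $\hat\phi(\nu)$, which is $O(|h|\|\phi\|_2)$.

For $\phi\ne0$ let $d=\max\{j:\phi_j\ne0\}$ be the true order, and put $k(\phi)=\lfloor q/d\rfloor$. Put $k(0)=1$ and $h_0=2^{-2q-3}$.

\begin{lemma}[Quantitative Identification]\label{lem:alg}
Let $\phi\in\Aq$, $P(\cos\omega)=|\pi(e^{i\omega})|^2$, $Q\in\Pol_q$ and $-h_0\le h\le M$. Define $D$ by (\ref{eq:D}). Then
\begin{enumerate}
\item[(a)] $|h|\,\|\phi\|_2\le C(|h|\,\|D\|_1)^{1/(2q)}$;
\item[(b)] $|h|^{k(\phi)}\le C_\phi\|D\|_1$ if $\phi\ne0$.
\end{enumerate}
Here $C_\phi$ depends on $\phi$, $q$ and $M$. For each $b>0$ it is bounded on $\{\phi\in\Aq:\max_{j>q/2}|\phi_j|\ge b\}$.
\end{lemma}

Part (b) leads to a pointwise counterpart of (\ref{eq:Psi}),
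\[
\Psi_\phi(h):=n^{-1/2}+\min\big\{h,\ n^{-1/(2k(\phi))}\big\}.
\]

\begin{proposition}[Compensated Error Bound]\label{prop:comp}
Fix $M\ge1$ and a threshold $A\ge A_0(q,K,M,\alpha)$, and let $n\ge n_0$. Under Assumption \ref{ass}, for any pilot, there is an event of probability at least $1-\alpha$ on which $\tau\le M\sigma^2$ implies the following.
\begin{enumerate}
\item[(a)] We have $c\sigma^2\le\hat\sigma_0^2\le C\sigma^2$, and some $\nu_*\in\Acc$ satisfies $0\le\tau-\nu_*\le\sigma^2n^{-1/2}$.
\item[(b)] For every $\nu\in\Acc$ such that $h=(\tau-\nu)/\sigma^2\ge-h_0$,
\[
\|\hat\phi(\nu)-\phi\|_2\le\min\big\{C\Psi(|h|),\ C_\phi\Psi_\phi(|h|)\big\}.
\]
\end{enumerate}
In particular, $\|\tilde\phi-\phi\|_2\le\min\{C\Psi(\tau/\sigma^2),C_\phi\Psi_\phi(\tau/\sigma^2)\}$. The constant $C_\phi$ may also depend on $\phi$, and is bounded on the sets given in Lemma \ref{lem:alg}.
\end{proposition}

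The pilot need not be consistent. Any pilot with bounded $\tau/\sigma^2$ gives an error of order at most $n^{-1/(4q)}$.

\subsection{The Minimax Rate}

We now state the main result.

\begin{proposition}[Minimax Rate]\label{prop:minimax}
Let $n\ge n_0$ and $\epsilon=s\log p/n\le c_0$. With the subset pilot, $n_1=\lfloor n/2\rfloor$ and a large fixed $A$,
\[
\sup_{\Theta(s)}\Prob\big[\|\tilde\phi-\phi\|_2>C\Psi(\epsilon)\big]\le\alpha.
\]
If also $s\le p^{1/2-\gamma}$ for a fixed $\gamma\in(0,1/2)$, then every estimator $\bar\phi$ satisfies
\[
\sup_{\Theta(s)}\Prob\big[\|\bar\phi-\phi\|_2\ge c\Psi(\epsilon)\big]\ge\frac38.
\]
The lower bound already holds in the Gaussian model with $v^2\le8$.
\end{proposition}

The subset pilot uses $s$ and is expensive to compute. With the LASSO pilot of Lemma \ref{lem:pilot}(b), the procedure is one convex program followed by a one-dimensional search. Proposition \ref{prop:comp} then bounds its error by $C\Psi(v^2\epsilon)$ whenever $v^2\epsilon\le c_0$. This is minimax optimal for bounded $v$ and $1/\kappa$.

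The same function $\Psi$ governs regression without sparsity. Its argument is then $\sqrt p/n$, the accuracy with which the signal strength can be estimated \cite{Dic,VG}.

\begin{corollary}[Dense Coefficients]\label{cor:dense}
Fix $M\ge10$. Consider the distributions satisfying Assumption \ref{ass} with a known $\Sigma$, arbitrary $\beta\in\R^p$, and $\mathrm{Var}[y_t]\le M\sigma^2$. For $n\ge n_0$ and all $p$, the minimax rate in the sense of Proposition \ref{prop:minimax} is $\Psi(\min\{1,\sqrt p/n\})$. If only $y$ is observed, so that the data are an AR($q$) process in white noise, the minimax rate is $n^{-1/(4q)}$.
\end{corollary}

\subsection{Confidence Sets and Pointwise Rates}

At a fixed $\phi$ the error of $\tilde\phi$ is of order at most $\Psi_\phi(\epsilon)$, which can be much smaller than the minimax rate. An estimator can always be made exact at one point, so we express the optimality of this rate through confidence sets. For a large constant $C_2$, let
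\[
\mathcal C=\big\{\varphi\in\R^q:\ \|\varphi-\hat\phi(\nu)\|_2\le C_2n^{-1/2}\text{ for some }\nu\in\Acc\text{ with }\nu\le C_2\epsilon\hat\sigma_0^2\big\}.
\]
Call a random set \emph{honest} if it contains $\phi$ with probability at least $1-\alpha$ throughout $\Theta(s)$.

\begin{proposition}[Optimal Confidence Sets]\label{prop:cs}
Under the conditions of the upper bound in Proposition \ref{prop:minimax}, $\mathcal C$ is honest. Throughout $\Theta(s)$, with probability at least $1-\alpha$,
\[
\mathrm{diam}(\mathcal C)\le\min\{C\Psi(\epsilon),\ C_\phi\Psi_\phi(\epsilon)\}.
\]
Conversely, let $s\le p^{1/2-\gamma}$ and fix any $\phi\in\Aq$. For every honest set there is a distribution in $\Theta(s)$, with this $\phi$, under which its diameter is at least $c_\phi\Psi_\phi(\epsilon)$ with probability at least $1/2$. Here $c_\phi>0$ depends only on $\phi$, $q$ and $\gamma$.
\end{proposition}

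If the true order $d$ exceeds $q/2$, root-$n$ inference is therefore possible from $n=\Omega(s\log p)$ observations. Fitting too many lags has no effect on the rate until the order is doubled. For example, suppose that the errors are AR(2) and $\epsilon$ is a small constant. The optimal diameter is $n^{-1/2}$ for $q=2,3$, then $n^{-1/4}$ for $q=4,5$, and $n^{-1/6}$ for $q=6,7$.

\section{The AR(1) Example}\label{sec:ar1}

For $q=1$ and fixed $\phi\ne0$, the pointwise rate is $n^{-1/2}$ at all the sparsities considered. The unknown regression still has a cost, which appears in the constant. Let $\ell$ be a bounded, continuous, even loss that is nondecreasing on $[0,\infty)$. In the Gaussian model, define the local minimax risk
\[
\mathcal R_n(T)=\inf_{\bar\phi}\ \sup\ \E\,\ell\big(\sqrt n(\bar\phi-\phi)\big),
\]
where the supremum is over $\|\beta\|_0\le s$ and $|\phi-\phi_*|+|\sigma^2-1|\le T/\sqrt n$.

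\begin{proposition}[Efficiency Bound]\label{prop:eff}
Let $q=1$, $0<|\phi_*|<1$, $s\le p^{1/2-\gamma}$ and $\epsilon\to0$. In each of the two cases below, both $\liminf_n\mathcal R_n(T)$ and $\limsup_n\mathcal R_n(T)$ converge to $\E\,\ell(V^{1/2}Z)$ as $T\to\infty$, where $Z\sim N(0,1)$ and
\[
V=\begin{cases}1-\phi_*^2&\text{if }s\log p/\sqrt n\to0,\\[2pt](1-\phi_*^2)/\phi_*^2&\text{if }s\log p/\sqrt n\to\infty.\end{cases}
\]
For a suitable $n_1=o(n)$, the bound is attained by $\sum_tr_tr_{t-j}\big/\sum_tr_{t-1}r_{t-j}$, with $j=1$ in the first case and $j=2$ in the second.
\end{proposition}

The ratio of the two bounds is $\phi_*^{-2}$. Strong persistence, which is what harms the LASSO in \cite{NG}, makes this loss small. Weak autocorrelation is the harder case.

\section{Discussion}\label{sec:disc}

We have determined how well the second step of feasible GLS-LASSO can be carried out. First, the residual estimator has a bias of order $\epsilon$, and in the worst case this order can be improved exactly when $\epsilon\gg n^{-1/(4q-2)}$. Second, if the fitted order is less than twice the true order, root-$n$ estimation of $\phi$ needs a sample size that is only linear in $s$. Third, for AR(1) errors the threshold $s\log p\asymp\sqrt n$ remains visible as a jump in the efficiency bound.

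The improvement relies on the serial independence of the covariates, and our lower bound shows that it must. Fix $\rho\in(0,1/2]$ and let $h=c\epsilon$, with $s\le p^{1/2-\gamma}$. Let the columns of $X$ be independent Gaussian series with spectral density $g=(1-\rho w)/(1+\rho hw)$, where $w=\cos\omega$. Then $1+hg=1/Q$ for $Q=(1+\rho hw)/(1+h)$. Apply Lemma \ref{lem:hide} below after whitening the design. It shows that a sparse signal with white errors cannot be reliably distinguished from no signal with AR(1) errors of spectral density $1/Q$. Their coefficient has magnitude of order $\rho\epsilon$, so any fixed amount of such dependence restores a lower bound of order $\epsilon$.

Several questions remain. We have not tracked how the constants depend on $q$, nor calibrated $A$ and $C_2$ for practical use. For sparse models with $s$ near or above $\sqrt p$ and unknown $\Sigma$, our bounds do not match. Finally, Proposition \ref{prop:cs} concerns fixed points. When $1\le d\le q/2$, the worst rate over a small neighborhood can be slower than $\Psi_\phi(\epsilon)$, and we have not determined it.

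\section{Appendix}

All our estimators of $\phi$ are scale invariant, so we take $\sigma=1$ in the upper bounds. For $\phi\in\Aq$ write $\pi(z)=\prod_{i=1}^q(1-\rho_iz)$ with $|\rho_i|<1$, which gives $\|\pi\|_1\le2^q$. Finitely many high-probability events are intersected after dividing $\alpha$ among them.

\subsection{Preliminaries and Proofs for Section \ref{sec:resid}}

For a window of length $m$, relabeled as $1,\dots,m$, define
\[
\ip ab_e=\frac1m\sum_{t=1}^m[a(B)e_t]\,[b(B)e_t],\qquad\|a\|_e^2=\ip aa_e.
\]
Bounds for least squares that avoid mixing conditions go back to \cite{LW}; see also \cite{Sim}. We need a version that has no logarithmic loss and is uniform over $\Aq$, and we prove it directly.

\begin{lemma}[Uniform Bounds for the Errors]\label{lem:err}
Let $m\ge C$. For every $\phi\in\Aq$, with probability at least $1-\alpha$,
\begin{align}
|\ip{z^i\pi}{z^j\pi}_e-\one_{i=j}|&\le Cm^{-1/2},&&0\le i,j\le3q,\tag{E1}\\
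\|a\|_2^2&\le2^{2q+1}\|a\|_e^2,&&a\in\Pol_{4q},\tag{E2}\\
\|z^ia\|_e&\le C\|a\|_e,&&a\in\Pol_q,\ 0\le i\le3q,\tag{E3}\\
|\ip a\pi_e|&\le Cm^{-1/2}\|a\|_e,&&a\in\Pol_q^0.\tag{E4}
\end{align}
\end{lemma}

\begin{proof}
(E1) is Chebyshev's inequality for $m^{-1}\sum_tu_{t-i}u_{t-j}$. The same inequality, for lags up to $4q$, gives $\sum_{t=q+1}^m[a(B)u_t]^2\ge m\|a\|_2^2/2$ for all $a\in\Pol_{4q}$. Since $a(B)u=\pi(B)a(B)e$, Young's convolution inequality bounds this sum by $4^qm\|a\|_e^2$. This proves (E2).

For (E3), the variable $u_t^*=e_t-\sum_j\phi_je_{t+j}$ has variance one, because the autocovariance function is even. So $|u_t^*|\le C$ for $1-4q\le t\le0$ with the required probability. We have
\[
a(B)e_t=\sum_j\phi_j\,a(B)e_{t+j}+a(B)u_t^*,
\]
and $|a(B)e_t|\le\sqrt m\|a\|_e$ for $1\le t\le q$. Backward induction gives $|a(B)e_t|\le C(\sqrt m\|a\|_e+\|a\|_2)$ for $1-3q\le t\le0$. These are the only terms of $\|z^ia\|_e^2$ that are absent from $\|a\|_e^2$, so (E3) follows from (E2).

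For (E4), let $J\ge4q$ be an integer to be chosen, let $m\ge J$, and put $l=\lceil m/J\rceil\le2m/J$. Define the real polynomials
\[
\Pi(z)=\prod_{i=1}^q(1-\rho_i^lz^l),\qquad g=\Pi/\pi\in\Pol_{q(l-1)}.
\]
Then $\|\Pi\|_1\le2^q$. Expanding each factor of $1/\Pi$ as a geometric series shows that its coefficients of degree less than $m$ have absolute sum at most $J^q$. The map $N(a)=\|ag\|_2$ is a Euclidean norm on $\Pol_q^0$. Let $a_1,\dots,a_q$ be an orthonormal basis for it.

We first bound $N$ by $\|\cdot\|_e$. Since $\Pi(B)a(B)e=(ag)(B)u$, Young's inequality gives
\[
\sum_{t=ql+1}^m[(ag)(B)u_t]^2\le4^qm\|a\|_e^2.
\]
The vectors $((a_ig)(B)u_t)_{i\le q}$ have identity covariance and fourth moments bounded in terms of $K$, and they are $ql$-dependent. Each entry of their empirical second-moment matrix, over these $m-ql\ge m/2$ times, thus has variance at most $C(q,K)/J$. Fix $J$ so large that this matrix is at least $I/2$ with the required probability. Then
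\begin{equation}\label{eq:N}
N(a)\le2^{q+1}\|a\|_e\qquad\text{for all }a\in\Pol_q^0.
\end{equation}

Next split the moving-average expansion as $e=e^++e^-$, where $e^+$ collects the innovations $u_j$ with $j\ge1$. Define $\|\cdot\|_{e^\pm}$ in the same way as $\|\cdot\|_e$. For $t\le m$, the variable $a_i(B)e_t^+$ is a linear combination of $u_1,\dots,u_{t-1}$, whose weights are coefficients of degree less than $m$ of $a_i/\pi=(a_ig)/\Pi$. By Young's inequality its variance is at most $J^{2q}$. Using orthogonality of martingale differences for the second bound, we get
\[
\E\|a_i\|_{e^+}^2\le J^{2q},\qquad\E\Big(\sum_{t=1}^mu_t\,a_i(B)e_t^+\Big)^2\le mJ^{2q}.
\]
By Markov's inequality and linearity, with the required probability, all $a\in\Pol_q^0$ satisfy
\[
\|a\|_{e^+}\le CN(a),\qquad\Big|\frac1m\sum_tu_t\,a(B)e_t^+\Big|\le Cm^{-1/2}N(a).
\]
The vectors $(a(B)e_t^-)_{t=1}^m$ form a subspace of dimension at most $q$ that is independent of $(u_1,\dots,u_m)$. The projection of the latter vector onto it has expected squared norm at most $q$. Hence, with the required probability,
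\[
\Big|\frac1m\sum_tu_t\,a(B)e_t^-\Big|\le Cm^{-1/2}\|a\|_{e^-}\le Cm^{-1/2}(\|a\|_e+\|a\|_{e^+}).
\]
Adding the two parts and using (\ref{eq:N}) proves (E4).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pilot}]
(a) Vectors here are indexed by $t=q+1,\dots,n_1$, and we put $m=n_1-q$. Let $H_0$ be the projection onto the span of the lagged errors $(e_{t-j})_t$, $1\le j\le q$. Let $H$ be the projection onto the span of these and $u=(u_t)_t$. Both are independent of $X$. By (E4) and (E1), $\|H_0u\|_2\le C$ and $\|u\|_2^2\le2m$.

For $a\in\Pol_q$ and a $2s$-sparse $\Delta$, put $W=(a(B)x_t^\top\Delta)_t$ and $\theta=\|a\|_2\|\Sigma^{1/2}\Delta\|_2$. We claim that, with the required probability, for all such $a$ and $\Delta$,
\begin{equation}\label{eq:net}
\|W\|_2^2\ge m\theta^2/2,\qquad\|HW\|_2^2\le C\theta^2s\log p.
\end{equation}
On each support take a $1/4$-net of $\{\|\Sigma^{1/2}\Delta\|_2=1\}$ in the corresponding norm. The nets have at most $e^{Cs\log p}$ points in total. At a net point, the $\zeta_t=x_t^\top\Delta$ are i.i.d.\ sub-Gaussian with unit variance. The Hanson--Wright inequality \cite{RV} gives, for $0\le i,j\le q$,
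\[
\Prob\Big[\Big|\frac1m\sum_t\zeta_{t-i}\zeta_{t-j}-\one_{i=j}\Big|>\frac1{4(q+1)}\Big]\le2e^{-cm}.
\]
Given $e$, and for each vector $f$ of an orthonormal basis of the range of $H$, the sum $\sum_tf_t\zeta_{t-j}$ has sub-Gaussian norm at most $C$. We bound it by $C\sqrt{s\log p}$ and take a union bound over the nets. The supremum of a linear or quadratic form over a sphere is at most twice its maximum over a $1/4$-net, in absolute value. Together with $\|a\|_1^2\le(q+1)\|a\|_2^2$, this proves (\ref{eq:net}).

On this event the criterion (\ref{eq:subset}) is coercive in $b$, uniformly in $a$, so a minimizer $(a,b)$ exists. Take $\Delta=\beta-b$. The residual vector is $u+W$ plus an element of the range of $H_0$. Comparison with $(\pi,\beta)$ gives $\|(I-H_0)(u+W)\|_2^2\le\|u\|_2^2$. As $(I-H_0)u$ lies in the range of $H$,
\[
\|W\|_2^2-\|HW\|_2^2\le\|(I-H_0)W\|_2^2\le\|H_0u\|_2^2+2\|u\|_2\|HW\|_2.
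\]
For $m\ge Cs\log p$ this yields $m\theta^2/4\le C+C\theta\sqrt{ms\log p}$. Since $\|a\|_2\ge1$, we conclude that $\tau\le\theta^2\le Cs\log p/m$.

(b) Restrict $X$ and $e$ to the first $n_1$ rows. Markov's inequality gives $\|e\|_2^2\le Cn_1v^2$. Given $e$, each entry of $X^\top e$ has sub-Gaussian norm at most $C\|e\|_2$, so $2\|X^\top e\|_\infty/n_1\le\lambda$ with the required probability. The basic inequality for the LASSO then places its error $\Delta$ in the cone $\|\Delta_{\Sp^c}\|_1\le3\|\Delta_\Sp\|_1$, where $\Sp$ is the support of $\beta$, and gives $\|X\Delta\|_2^2/n_1\le3\lambda\sqrt s\|\Delta\|_2$. By \cite{RZ}, for $n_1\ge Cs\log p$, we have $\|X\Delta\|_2^2/n_1\ge\|\Sigma^{1/2}\Delta\|_2^2/4$ on this cone with probability at least $1-2e^{-cn_1}$. Hence $\tau\le144\lambda^2s/\kappa^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bias}]
We use the primal-dual witness construction \cite{Wai}. Let $\Sp$ be the support of $\beta$ and $\theta=\mathrm{sign}(\beta_\Sp)$. Define a vector $\Delta$ supported on $\Sp$ by
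\[
\Delta_\Sp=(X_\Sp^\top X_\Sp/n)^{-1}(\lambda\theta-X_\Sp^\top e/n).
\]
Since $s/n\to0$, we have $X_\Sp^\top X_\Sp/n=I+o_P(1)$ in operator norm. Also $\|X_\Sp^\top e/n\|_2=O_P(\sqrt{s/n})=o_P(\sqrt\epsilon)$. Thus $\|\Delta_\Sp-\lambda\theta\|_2=o_P(\sqrt\epsilon)$, and $\beta-\Delta$ has the signs of $\beta$ with probability tending to one.

The residual $\hat e=e+X\Delta$ satisfies $X_\Sp^\top\hat e/n=\lambda\theta$. It is independent of $X_{\Sp^c}$, and $\|\hat e\|_2^2/n\to v^2$ in probability. As $\lambda_0>\sqrt2$, a Gaussian union bound gives $\|X_{\Sp^c}^\top\hat e\|_\infty/n<\lambda$ with probability tending to one. On these events $\beta-\Delta$ is the unique solution of (\ref{eq:lasso}).

Now expand $n^{-1}\sum_{t>q}\hat e_{t-i}\hat e_{t-j}$ for $0\le i,j\le q$. The cross terms are $O_P(\sqrt{s/n})\|\Delta\|_2=o_P(\epsilon)$. In the term that is quadratic in $\Delta$, replacing $\Delta_\Sp$ by the deterministic vector $\lambda\theta$ costs $o_P(\epsilon)$, and the law of large numbers then applies. The sum therefore equals
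\[
\E[e_{t-i}e_{t-j}]+\lambda^2s\one_{i=j}+o_P(\epsilon)+O_P(n^{-1/2}).
\]
By the Yule--Walker equations, $\hat\phi^{\mathrm{LS}}=(\Gamma_q+\lambda^2sI)^{-1}\Gamma_q\phi$ up to errors of the same orders. Expanding in $\lambda^2s=\lambda_0^2v^2\epsilon$ completes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:alg}}

On $[-1,1]$ we have $0\le P\le4^q$, and hence $1/2\le1+hP\le C$.

(a) Put $\eta=(|h|\|D\|_1)^{1/(2q)}$. The claim is trivial if $\eta\ge1$, so let $\eta<1$. By (\ref{eq:key}), each complex zero $\zeta$ of $1+hP$ satisfies
\[
1=|hD(\zeta)|\le\eta^{2q}\max\{1,|\zeta|\}^{2q},
\]
and so $|\zeta|^{-1}\le\eta$. Write $1+hP(w)=(1+hP(0))\prod_\zeta(1-w/\zeta)$, a product of at most $q$ factors. It follows that $|h|\,|P(w)-P(0)|\le C\eta$ on $[-1,1]$. Therefore $|h|\,\mathrm{osc}(P)\le C\eta$, where $\mathrm{osc}(P)=\max P-\min P$ on that interval.

It remains to bound $\phi$ by $\mathrm{osc}(P)$. On the unit circle, $|\pi|^2$ has mean $1+\|\phi\|_2^2$, and $\log|\pi|^2$ has mean zero by Jensen's formula. So $\max P\ge1+\|\phi\|_2^2$ and $\min P\le1$, which gives $\|\phi\|_2^2\le\mathrm{osc}(P)$. For $j\ge1$, the $j$th Fourier coefficient of $|\pi|^2$ is $-\phi_j+\sum_{i\ge1}\phi_i\phi_{i+j}$, and it is at most $\mathrm{osc}(P)$ in absolute value. Hence $|\phi_j|\le2\,\mathrm{osc}(P)$.

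(b) The polynomial $P$ has degree exactly $d$. Let $k=k(\phi)$. Then
\[
\frac D{1+hP}=\frac P{1+hP}-Q=\Big[\sum_{i=0}^{k-1}(-h)^iP^{i+1}-Q\Big]+(-h)^k\frac{P^{k+1}}{1+hP}.
\]
The bracket lies in $\Pol_q$ because $kd\le q$. Let $\mu(\phi,h)$ be the uniform distance on $[-1,1]$ from $P^{k+1}/(1+hP)$ to $\Pol_q$. We obtain $|h|^k\mu(\phi,h)\le2\|D\|_1$.

The function $\mu$ is continuous. It is positive at $h=0$ because $(k+1)d>q$. It is positive at $h\ne0$ because $1+hP$ is then nonconstant and has no zero in common with $P$, so the quotient is not a polynomial. Thus $\mu$ has a positive minimum over $h\in[-h_0,M]$. The same reasoning applies, with $k=1$, at every point of the compact set $\{\phi\in\overline{\Aq}:\max_{j>q/2}|\phi_j|\ge b\}$. Joint continuity gives the uniform statement. \qed

\subsection{Proof of Proposition \ref{prop:comp}}

Write $\delta=n^{-1/2}$, and note that $m\ge n/3$. For $a,b\in\Pol_{4q}$ put $\ip ab_\nu=a^\top(G-\nu I)b$. With $h=\tau-\nu$,
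\begin{equation}\label{eq:shift}
\ip ab_\nu=\ip ab_\tau+h\,a^\top b.
\end{equation}
We work on the event of Lemma \ref{lem:err} for the window that defines $G$. This event involves only $e$.

\subsubsection*{Removing the contamination}

Condition on $e$ and the first $n_1$ observations, and suppose that $\tau\le M$. The vectors $(a(B)e_t)_t$, $a\in\Pol_{4q}$, now form a fixed subspace. The projection of $(\xi_{t-j})_t$ onto it has expected squared norm at most $(4q+1)M$. By the Markov and Chebyshev inequalities, with the required conditional probability,
\[
\Big|\frac1m\sum_t\xi_{t-j}\,a(B)e_t\Big|\le C\delta\|a\|_e,\qquad
\Big|\frac1m\sum_t\xi_{t-i}\xi_{t-j}-\tau\one_{i=j}\Big|\le C\delta
\]
for all $a\in\Pol_{4q}$ and $0\le i,j\le4q$. Combined with (E2), this gives
\begin{equation}\label{eq:close}
|\ip ab_\tau-\ip ab_e|\le C\delta\|a\|_e\|b\|_e,\qquad a,b\in\Pol_{4q}.
\end{equation}
The rest of the proof is deterministic.

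\subsubsection*{Bounding the path $\hat\phi(\nu)$}

Let $0\le\nu\le\tau+h_0$, so that $-h_0\le h\le M$. For large $n$, (\ref{eq:shift}), (\ref{eq:close}) and (E2) give
\begin{equation}\label{eq:pd}
\ip aa_\nu\ge\tfrac12\|a\|_e^2-h_0\|a\|_2^2\ge\tfrac14\|a\|_e^2\ge h_0\|a\|_2^2.
\end{equation}
Hence $S-\nu I\succ0$, and $\hat\pi_\nu$ minimizes $\ip aa_\nu$ over $1+\Pol_q^0$. It follows that
\[
h_0\le\hat\sigma_\nu^2\le\ip\pi\pi_\nu\le C.
\]
Put $b=\hat\pi_\nu-\pi\in\Pol_q^0$. The normal equations say that $\ip b{\hat\pi_\nu}_\nu=0$. Using (\ref{eq:close}), (E1), (E4) and $b(0)=0$, we find
\[
\tfrac14\|b\|_e^2\le\ip bb_\nu=-\ip b\pi_\tau-h\,b^\top\pi\le C\delta\|b\|_e+|h|\,\|\phi\|_2\|b\|_2.
\]
By (E2), therefore,
\begin{equation}\label{eq:path}
\|\hat\phi(\nu)-\phi\|_2\le C\|b\|_e\le C'\big(\delta+|h|\,\|\phi\|_2\big).
\end{equation}
In particular $\|\hat\pi_\nu\|_1\le C$.

\subsubsection*{Finding an accepted value}

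By (\ref{eq:shift}) and (\ref{eq:pd}), $\hat\sigma_0^2\ge\tau\|\hat\pi_0\|_2^2\ge\tau$. The grid thus reaches $\tau$, and its spacing is at most $C/n\le\delta$. So it contains a point $\nu_*$ with $0\le h\le\delta$. At this point (\ref{eq:path}) and (E3) give $\|z^ib\|_e\le C\delta$ for $i\le3q$. By (\ref{eq:shift}), (\ref{eq:close}), Cauchy--Schwarz and (E1), for $0\le i,j\le3q$,
\[
\ip{z^i\hat\pi_{\nu_*}}{z^j\hat\pi_{\nu_*}}_{\nu_*}=\ip{z^i\pi}{z^j\pi}_e+O(\delta)=\one_{i=j}+O(\delta).
\]
The case $i=j=0$ gives $\hat\sigma_{\nu_*}^2=1+O(\delta)$. No constant so far depends on $A$. Hence (\ref{eq:accept}) holds at $\nu_*$ once $A\ge A_0$, which proves (a).

\subsubsection*{Bounding every accepted value}

Let $\nu\le\tau+h_0$ be accepted, and write $\hat\pi=\hat\pi_\nu$. Let $\gamma_j(a)=(z^ja)^\top a$, the $j$th Fourier coefficient of $|a(e^{i\omega})|^2$. The product $a=\pi\hat\pi$ can be expanded in shifts of either factor, with bounded coefficients. For $0\le j\le2q$, the expansions of $z^ja$ and $a$ use shifts of at most $3q$. Expanding in shifts of $\hat\pi$ and using (\ref{eq:accept}) gives
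\[
\ip{z^ja}a_\nu=\hat\sigma_\nu^2\gamma_j(\pi)+O(\delta).
\]
Expanding in shifts of $\pi$ and using (E1) and (\ref{eq:close}) gives
\[
\ip{z^ja}a_\tau=\gamma_j(\hat\pi)+O(\delta).
\]
By (\ref{eq:shift}), the left sides differ by $h\gamma_j(a)$. So every Fourier coefficient of
\[
\hat\sigma_\nu^2|\pi|^2-|\hat\pi|^2-h|\pi|^2|\hat\pi|^2,
\]
an even trigonometric polynomial of degree at most $2q$, is $O(\delta)$. Dividing by $\hat\sigma_\nu^2\ge h_0$ gives $\|D\|_1\le C\delta$ in (\ref{eq:D}), with $Q=|\hat\pi|^2/\hat\sigma_\nu^2$.

Lemma \ref{lem:alg}(a) now bounds $|h|\|\phi\|_2$ by $C\min\{|h|,(|h|\delta)^{1/(2q)}\}$. Lemma \ref{lem:alg}(b) bounds it by $C_\phi\min\{|h|,\delta^{1/k(\phi)}\}$, and this bound is trivial when $\phi=0$. Substituting in (\ref{eq:path}) proves (b). The statement about $\tilde\phi$ follows because $0\le\min\Acc\le\nu_*\le\tau$. \qed

\subsection{Lemmata for the Lower Bounds}

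We work in the Gaussian model and put $\epsilon_*=\min\{1,\,s\log(1+p/s^2)/n\}$. If $s\le p^{1/2-\gamma}$ and $\epsilon\le1$, then $\epsilon_*\ge2\gamma\epsilon$. The first lemma adapts the second-moment calculation of \cite{ITV,VG} to correlated errors.

\begin{lemma}[A Sparse Signal Mimics White Noise]\label{lem:hide}
Let $e\sim N(0,\Gamma)$ with $\Gamma\succeq I/\Lambda$. Let $\beta=\sqrt{h/s}\,\one_\Sp$, where $\Sp$ is a uniformly random set of $s$ coordinates. Suppose that $0\le h\le\eta\epsilon_*/\Lambda$ with $\eta\le1$. Then the law of $(X,X\beta+e)$ is within total variation distance $\sqrt\eta$ of the law $\Prob_0$ under which $y\sim N(0,\Gamma+hI)$ is independent of $X$.
\end{lemma}

\begin{proof}
Rotate the observations so that $\Gamma$ is diagonal, with entries $g_t$. The rotated design is still standard Gaussian. Given $\beta$, the vectors $(y_t/\sqrt{g_t+h},\,x_t)$ are independent, with covariances $I+U_t$, where
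\[
U_t=\frac1{\sqrt{g_t+h}}\begin{pmatrix}0&\beta^\top\\\beta&0\end{pmatrix}
\]
has operator norm less than one. Under $\Prob_0$ they have covariance $I$. Let $L_\beta$ be the likelihood ratio. A Gaussian integral gives
\[
\E_0[L_\beta L_{\beta'}]=\prod_t\det(I-U_tU_t')^{-1/2}=\prod_t\Big(1-\frac{\beta^\top\beta'}{g_t+h}\Big)^{-1}\le\exp(n\Lambda\beta^\top\beta'),
\]
where we used $0\le\beta^\top\beta'\le h$. Here $\beta^\top\beta'=h|\Sp\cap\Sp'|/s$. The moment generating function of the hypergeometric variable $|\Sp\cap\Sp'|$ is at most that of a $\mathrm{Binomial}(s,s/p)$ variable \cite[Theorem 4]{Hoe}. So the chi-square divergence of the mixture from $\Prob_0$ satisfies
\[
1+\chi^2\le\exp\Big\{\frac{s^2}p\big(e^{n\Lambda h/s}-1\big)\Big\}\le\exp\Big\{\frac{s^2}p\big((1+p/s^2)^\eta-1\big)\Big\}\le e^\eta.
\]
The total variation distance is at most $\frac12\sqrt{e^\eta-1}\le\sqrt\eta$.
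\end{proof}

By the Fej\'er--Riesz theorem, each $P\in\Pol_q$ that is positive on $[-1,1]$ has a unique representation $P(\cos\omega)=|\pi(e^{i\omega})|^2/\sigma^2$ with coefficients $\phi_P\in\Aq$ and $\sigma>0$. The corresponding autoregression has spectral density $1/P$.

\begin{lemma}[Indistinguishable Pairs]\label{lem:pair}
Let $P,Q\in\Pol_q$ take values in $[1/\Lambda,\Lambda]$ on $[-1,1]$. With $D$ as in (\ref{eq:D}), suppose that
\[
0\le h\le\frac{\epsilon_*}{64\Lambda},\qquad\max_{[-1,1]}|D|\le\frac1{4\Lambda\sqrt n}.
\]
Let $\Prob_1$ be the law of the data with error spectrum $1/P$ and $\beta$ drawn as in Lemma \ref{lem:hide}. Let $\Prob_2$ be their law with error spectrum $1/Q$ and $\beta=0$. Then
\[
\mathrm{TV}(\Prob_1,\Prob_2)\le\frac14,\qquad\|\phi_P-\phi_Q\|_2\ge c(q,\Lambda)\Big\|\frac P{P(0)}-\frac Q{Q(0)}\Big\|_1.
\]
\end{lemma}

\begin{proof}
Lemma \ref{lem:hide} gives $\mathrm{TV}(\Prob_1,\Prob_0)\le1/8$. Under both $\Prob_0$ and $\Prob_2$, the series $y$ is stationary, Gaussian and independent of $X$. The ratio of its two spectral densities is $(1/P+h)Q=1-D/P$. Pointwise inequalities between spectral densities pass to their Toeplitz matrices, so the generalized eigenvalues $\mu_t$ of the two covariance matrices satisfy $|\mu_t-1|\le1/(4\sqrt n)$. The Kullback--Leibler divergence is
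\[
\tfrac12\sum_t(\mu_t-1-\log\mu_t)\le\tfrac12\sum_t(\mu_t-1)^2\le\tfrac1{32}.
\]
Pinsker's inequality gives $\mathrm{TV}(\Prob_0,\Prob_2)\le1/8$.

For the second claim, each coefficient of $P/P(0)$ is a quadratic polynomial in $\phi_P$ divided by $|\pi(i)|^2=\sigma^2P(0)$, which is also quadratic in $\phi_P$. The mean of $|\pi|^2$ on the circle is at least one, so $\sigma^2\ge1/\Lambda$ and $|\pi(i)|^2\ge\Lambda^{-2}$. The same holds for $Q$. Since $\Aq$ is bounded, the two quotients differ by at most $C(q,\Lambda)\|\phi_P-\phi_Q\|_2$.
\end{proof}

We use two standard consequences of the total variation bound. Any estimator has error at least $\|\phi_P-\phi_Q\|_2/2$ with probability at least $3/8$ under $\Prob_1$ or $\Prob_2$. Any honest set contains both $\phi_P$ and $\phi_Q$ with $\Prob_1$-probability at least $1-2\alpha-1/4\ge1/2$. In each case, a lower bound on a probability under the mixture $\Prob_1$ also holds for some value of $\beta$.

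\subsection{Proofs of Propositions \ref{prop:minimax} and \ref{prop:cs} and Corollary \ref{cor:dense}}

\begin{proof}[Proof of Proposition \ref{prop:minimax}]
Lemma \ref{lem:pilot}(a) gives $\tau\le C\epsilon\le1$. The upper bound follows from Proposition \ref{prop:comp} with $M=1$, since $\Psi$ is nondecreasing and $\Psi(Ch)\le C\Psi(h)$ for $C\ge1$.

For the lower bound we apply Lemma \ref{lem:pair} twice, with $\Lambda=4$. The choice $h=0$, $P=1$, $Q=1+w/(16\sqrt n)$ gives a separation of order $n^{-1/2}$.

For the other term, consider the real even polynomial $1+(-1)^qw^{2q}$, which has no zero on the imaginary axis. Let $\zeta_1,\dots,\zeta_q$ be its zeros in the left half-plane. The Butterworth polynomial $F(w)=\prod_j(1-w/\zeta_j)$ is real, and
\[
F(w)F(-w)=1+(-1)^qw^{2q},\qquad F(0)=1,\qquad F'(0)=-\sum_j\mathrm{Re}(1/\zeta_j)>0.
\]
Take $h=\epsilon_*/256$ and $\eta=c_1\min\{h,(h/\sqrt n)^{1/(2q)}\}$. Define $P,Q\in\Pol_q$ by
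\[
1+hP(w)=(1+h)F(\eta w),\qquad1-hQ(w)=\frac{F(-\eta w)}{1+h}.
\]
Then $P(0)=1$ and $Q(0)=1/(1+h)$. On $[-1,1]$ each polynomial differs from its value at zero by at most $C\eta/h\le Cc_1$. So both take values in $[1/4,2]$ if $c_1=c_1(q)$ is small. By (\ref{eq:key}), $hD=(-1)^q(\eta w)^{2q}$, and hence $|D|\le c_1^{2q}n^{-1/2}$ on $[-1,1]$. The conditions of Lemma \ref{lem:pair} therefore hold for small $c_1$. Finally,
\[
\frac{P'(0)}{P(0)}-\frac{Q'(0)}{Q(0)}=\frac{(1+h)F'(0)\eta}h-\frac{F'(0)\eta}h=F'(0)\eta,
\]
so $\|\phi_P-\phi_Q\|_2\ge c\eta$. The better of the two pairs gives the lower bound $c\Psi(\epsilon_*)$ for every $s\le p$, and $\epsilon_*\ge2\gamma\epsilon$ gives the statement. All the error processes used have $\mathrm{Var}[e_t]\le4$ and $\sigma^2\ge1/2$, so $v^2\le8$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dense}]
As $\Sigma$ is known and $\beta$ is unrestricted, we may take $\Sigma=I$. The distributions in the preceding lower bound satisfy $\mathrm{Var}[y_t]\le5\le10\sigma^2$. Taking $s=\lfloor\sqrt p\rfloor$ gives $\epsilon_*\ge c\min\{1,\sqrt p/n\}$, which proves the first lower bound. The law of $y$ in that construction depends on $\beta$ only through $\|\beta\|_2^2=h$. So, when only $y$ is observed, the bound $cn^{-1/(4q)}$ obtained for $p\ge n^2$ applies to every $p$.

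For the upper bounds use the pilot $\check\beta=0$, so that $\tau=\|\beta\|_2^2\le M$. Then $\tilde\phi$ depends only on $y$, and Proposition \ref{prop:comp} bounds its error by $Cn^{-1/(4q)}$. It remains to treat the case where $X$ is observed and $\sqrt p/n$ is below a small constant. Following the moment approach of \cite{Dic}, let
\[
\hat\tau=\frac1{n(n-1)}\sum_{t\ne t'}y_ty_{t'}\,x_t^\top x_{t'}.
\]
Given $e$, the vectors $Z_t=y_tx_t-\beta$ are independent and centered, with covariances at most $C(e_t^2+\tau)I$. Moreover,
\[
\hat\tau-\tau=\frac2n\sum_t\beta^\top Z_t+\frac1{n(n-1)}\sum_{t\ne t'}Z_t^\top Z_{t'}.
\]
By Markov's inequality, $\|e\|_2^2\le Cn$ with the required probability. On that event the conditional second moment of $\hat\tau-\tau$ is at most $C(1/n+p/n^2)$. Choose the $\nu\in\Acc$ nearest to $\hat\tau$. Proposition \ref{prop:comp}(a) gives, with the required probability,
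\[
|\tau-\nu|\le2|\hat\tau-\tau|+n^{-1/2}\le C(n^{-1/2}+\sqrt p/n)\le h_0.
\]
Proposition \ref{prop:comp}(b) then bounds the error of $\hat\phi(\nu)$ by $C\Psi(\sqrt p/n)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cs}]
Work on the events of Lemma \ref{lem:pilot}(a) and Proposition \ref{prop:comp}, with $M=1$. There $\nu_*\le\tau\le C\epsilon\hat\sigma_0^2$ and $\|\hat\phi(\nu_*)-\phi\|_2\le Cn^{-1/2}$. So $\phi\in\mathcal C$ if $C_2$ is large. Every $\nu$ used in $\mathcal C$ has $|\tau-\nu|\le C\epsilon\le h_0$ if $c_0$ is small, and Proposition \ref{prop:comp}(b) bounds the diameter.

For the converse, let $P(\cos\omega)=|\pi(e^{i\omega})|^2$. Choose $\Lambda$, depending on $\phi$, so that $2/\Lambda\le P\le\Lambda/2$ on $[-1,1]$. Lemma \ref{lem:pair} with $h=0$ and $Q=P+w/(4\Lambda\sqrt n)$ gives the separation $c_\phi n^{-1/2}$. This suffices when $k=k(\phi)=1$. For $k\ge2$ take
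\[
h=c_1\min\{\epsilon_*,\,n^{-1/(2k)}\},\qquad Q=\sum_{i=0}^{k-1}(-h)^iP^{i+1}\in\Pol_q.
\]
Then $D=(-h)^kP^{k+1}$, so Lemma \ref{lem:pair} applies if $c_1=c_1(\phi,q)$ is small. Furthermore,
\[
\frac P{P(0)}-\frac Q{Q(0)}=h\,\frac{P\,(P-P(0))}{P(0)}+O(h^2).
\]
Since $P$ is not constant, the separation is at least $c_\phi h$ after decreasing $c_1$. The remark after Lemma \ref{lem:pair} completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:eff}}

For the upper bound, choose $n_1=o(n)$ so that $s\log p/n_1$ is $o(n^{-1/2})$ in the first case and $o(1)$ in the second. Lemma \ref{lem:pilot} gives $\tau=o_P(n^{-1/2})$ and $\tau=o_P(1)$, respectively. Consider any sequence of parameters in the local neighborhood. The error of the stated estimator is
\[
\frac{\sum_t(u_t+\xi_t-\phi\xi_{t-1})(e_{t-j}+\xi_{t-j})}{\sum_tr_{t-1}r_{t-j}},
\]
with sums over $n_1+2<t\le n$. Condition on $e$ and the first $n_1$ observations. The terms of the numerator that involve $\xi$ then have total mean $O(n\tau)$ if $j=1$ and zero if $j=2$. Their variance is $O_P(n(\tau+\tau^2))$. In both cases they are $o_P(\sqrt n)$.

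The denominator, divided by $n$, converges in probability to $\phi_*^{j-1}/(1-\phi_*^2)$. By the martingale central limit theorem, $n^{-1/2}\sum_tu_te_{t-j}$ converges in law to $N(0,1/(1-\phi_*^2))$. So $\sqrt n$ times the error converges in law to $N(0,V)$ along every such sequence. This gives $\limsup_n\mathcal R_n(T)\le\E\,\ell(V^{1/2}Z)$ for every $T$.

The lower bound uses two classical facts. First, consider a centered stationary Gaussian series whose spectral density $f_\theta$ is positive and smooth in $(\theta,\omega)$. Its experiments at $\theta_*+\vartheta/\sqrt n$ converge to a Gaussian shift experiment in $\vartheta$. The information matrix $\mathcal I$ is one half of the average over $\omega$ of $\nabla\log f\,\nabla\log f^\top$ \cite{Davies,TK}. Second, by the H\'ajek--Le Cam theorem \cite{LeC}, the minimax risk over a finite set of values of $\vartheta$ is asymptotically at least that of the limit experiment over the same set. For estimating $\vartheta_1$, the supremum of the latter risk over finite sets is $\E\,\ell([\mathcal I^{-1}]_{11}^{1/2}Z)$.

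Apply these facts to $\theta=(\phi,\sigma^2,h)$ and
\[
f_\theta(\omega)=\frac{\sigma^2}{|1-\phi e^{i\omega}|^2}+h,\qquad\theta_*=(\phi_*,1,0).
\]
The three derivatives of $\log f_\theta$ at $\theta_*$ are
\[
2\sum_{j\ge1}\phi_*^{j-1}\cos j\omega,\qquad1,\qquad1+\phi_*^2-2\phi_*\cos\omega.
\]
In the first case we use the submodel $\beta=0$, in which $h=0$ is known. The efficient information for $\phi$ is $\sum_{j\ge1}\phi_*^{2j-2}=1/(1-\phi_*^2)$.

In the second case we let $h$ vary. As $\phi_*\ne0$, the two nuisance derivatives span $1$ and $\cos\omega$. The efficient information is therefore $\sum_{j\ge2}\phi_*^{2j-2}=\phi_*^2/(1-\phi_*^2)$. Any finite set of local parameters can be translated into $\{\vartheta_3\ge0\}$ without changing its minimax risk in the shift experiment. At each of its points, $h=\vartheta_3/\sqrt n=o(\epsilon_*)$. By Lemma \ref{lem:hide}, the series with spectrum $f_\theta$, together with an independent $X$, is within total variation $o(1)$ of a mixture of $s$-sparse regressions with the same $\phi$ and $\sigma^2$. Since $\ell$ is bounded, the lower bound transfers to $\mathcal R_n(T)$ for all large $T$. \qed

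\end{document}
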